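\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
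\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\sv}{\mathfrak{s}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}

\title[Convergence beyond layerwise convexity]{Convergence of a continuous model of deep learning beyond layerwise convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Wasserstein-type gradient flow that trains an infinitely deep and wide analytic residual network with fixed weight decay.
Isobe proved that this flow converges if the initial datum is bounded and regular in depth, and if the weight decay is strong enough to make the potential acting on a single neuron strongly convex.
We remove the first hypothesis and allow potentials with any number of wells and saddles.
If the potentials are Morse--Smale at the limit points of the trajectory and the initial datum has finite entropy, then the flow converges to one critical point, which is a network of finite width.
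In the absence of saddles, the initial datum is arbitrary.
Finite entropy is the optimal integrability condition on the initial density, and degenerate saddles can destroy convergence even for bounded densities.
A second criterion, which concerns a single limit point, covers all initial data and allows wells to appear and disappear along the depth.
The \L{}ojasiewicz--Simon inequality for the metric slope fails in this setting.
We bound instead the mean time that neurons need to leave the saddles, and reduce the dynamics to a finite-width gradient flow with an integrable force.
\end{abstract}

\maketitle

\section{Introduction}

A residual network with many wide layers can be modeled by an ordinary differential equation whose vector field, at each depth, is an average over a probability measure of neurons.
Training then becomes a gradient flow on a space of measure-valued paths.
The objective is nonconvex, and results on the quality of the trained network often take the existence of a long-time limit as a hypothesis \cite{Ding}.
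This paper is about the existence of that limit.

Convergence is known for vector fields that are linear in the parameter \cite{Scagliotti}, for a small initial loss \cite{BPV}, and under strong entropic regularization \cite{JSS}.
The closest result to ours is due to Isobe \cite[Theorem 1.1]{Isobe}.
It treats nonlinear analytic networks with weight decay, without noise and far from minimizers, under two further hypotheses.
The initial datum must have bounded support and Sobolev regularity in depth, and the weight decay must dominate the parameter Hessian of the network on a ball containing the initial energy sublevel.
The latter condition makes the potential that drives each neuron strongly convex.
All neurons of a layer then merge, so the limit has width one.
Isobe also shows, by adapting an example of Park and Pego \cite{ParkPego}, that the condition cannot simply be deleted.

Here we prove convergence in the regime where the neurons of a layer split among several wells.
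Our main theorem contains Isobe's, and replaces convexity by a condition on the critical points of the potentials.
Once saddles are present, convergence depends on how concentrated the initial law is, and we identify the threshold as finite entropy.

\subsection{Model and training dynamics}
We use the model of \cite{Isobe}.
Let $I=[0,1]$, let $\cY\subset\R^d$ be compact, and let the data distribution $\mu_0$ be a probability measure on $\R^d\times\cY$ with compact support $S$.
A network is an element $\eta=(\eta_t)_{t\in I}$ of $\cM\coloneqq L^2(I;\mathcal P_2(\R^m))$, and the distance on $\cM$ is
\[
 d_{\cM}(\eta,\eta')\coloneqq\Bigl(\int_0^1W_2^2(\eta_t,\eta'_t)\dd t\Bigr)^{1/2}.
\]
We also regard $\eta$ as the probability measure $\dd t\dd\eta_t(\theta)$ on $I\times\R^m$.

Fix a vector field $v\colon\R^d\times\R^m\to\R^d$, a loss $\ell\colon\R^d\times\cY\to\R$ and a weight decay $\epsilon>0$.
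The state $X$ and the costate $P$ of $\eta$ form the element $z^\eta=(X,P)$ of $\cZ\coloneqq C(I\times S;\R^{2d})$ that solves, for each $(x,y)\in S$,
\begin{equation}\label{eq:system}
 \partial_tz_t=\int F(z_t,\theta)\dd\eta_t(\theta),\qquad X_0=x,\qquad P_1=\nabla_x\ell(X_1,y),
\end{equation}
where $F((X,P),\theta)\coloneqq(v(X,\theta),-D_xv(X,\theta)^\top P)$.
The system is triangular: one solves forward for $X$ and then backward for $P$.
The objective is
\[
 J(\eta)\coloneqq L(\eta)+\frac\epsilon2\int_0^1\!\!\int|\theta|^2\dd\eta_t\dd t,\qquad L(\eta)\coloneqq\int_S\ell(X_1,y)\dd\mu_0 .
\]
For $z=(X,P)\in\cZ$ and $t\in I$, define the \emph{layer potential}
\begin{equation}\label{eq:potential}
 V^z_t(\theta)\coloneqq\frac\epsilon2|\theta|^2+\int_SP_t\cdot v(X_t,\theta)\dd\mu_0 .
\end{equation}
We write $V^\eta_t$ when $z=z^\eta$; this is the first variation of $J$ at $\eta$.
The symbols $\nabla$ and $\nabla^2$ refer to $\theta$.

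The training trajectory $\eta(\tau)$, $\tau\ge0$, is the curve of maximal slope of $J$ in the sense of \cite{AGS}, with $\eta(0)=\eta_0$.
Along it, a neuron of layer $t$ moves with velocity $-\nabla V_t^{\eta(\tau)}$.
A \emph{critical point} of $J$ is a zero of the metric slope $|\partial J|$.
We call $\bar\eta$ a \emph{limit point} if $\eta(\tau_k)\to\bar\eta$ narrowly on $I\times\R^m$ for some $\tau_k\to\infty$.
Limit points always exist, and they are critical points with $J(\bar\eta)\le J(\eta_0)$ (Lemma~\ref{lem:limit}).

\subsection{Main results and assumptions}
We state the results first.
The standing assumption and the terminology follow them.

\begin{theorem}[Long-time convergence with several wells]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\epsilon>0$ and $\eta_0\in\cM$.
Suppose that one of the following conditions is satisfied.
\begin{enumerate}[label=\textup{(\alph*)}]
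\item For every limit point $\bar\eta$ and every $t\in I$, the potential $V^{\bar\eta}_t$ is single-well.
\item For every limit point $\bar\eta$ and every $t\in I$, the potential $V^{\bar\eta}_t$ is Morse--Smale, and $\eta_0$ has a density $\rho_0$ on $I\times\R^m$ with $\int\rho_0\log_+\rho_0<\infty$.
\end{enumerate}
Then $\eta(\tau)$ converges in $\cM$ to a critical point $\eta^*$ of the form
\[
 \eta^*_t=\sum_{i=1}^N\omega_i(t)\,\delta_{\theta_i(t)} ,
\]
where the weights $\omega_i$ are measurable, the curves $\theta_i$ are Lipschitz, and $\theta_i(t)$ is a nondegenerate local minimum of $V_t^{\eta^*}$.

In case \textup{(a)}, and in case \textup{(b)} if $\rho_0\in L^q$ for some $q>1$, the distance $d_\cM(\eta(\tau),\eta^*)$ either decays exponentially or is $O(\tau^{-\alpha/(1-2\alpha)})$ for a \L{}ojasiewicz exponent $\alpha\in(0,1/2)$.
\end{theorem}

\begin{remark}
The conditions on the potentials can be checked without solving the flow: it suffices that they hold at the critical points of $J$ in $\{J\le J(\eta_0)\}$.
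The parameter-Hessian condition \cite[Assumption 1.5]{Isobe} makes $V^\eta_t$ strongly convex on $\R^m$ for every $\eta$ in that sublevel \cite[Remark 3.5]{Isobe}.
Hence case (a) already contains \cite[Theorem 1.1]{Isobe} and its rates, with no requirement of bounded support or depth regularity.
Case (b) includes Gaussian initialization.
As in \cite{Isobe}, the Hessian of $J$ itself may be arbitrarily degenerate.
\end{remark}

In Theorem~\ref{thm:main}, all layers have the same number of wells.
The next result allows this number to vary.
It also applies to atomic initial data, that is, to networks of finite width.

\begin{theorem}[Convergence to a nondegenerate limit point]\label{thm:second}
Let Assumption~\ref{ass} hold, and let $\epsilon>0$ and $\eta_0\in\cM$.
If one limit point $\bar\eta$ is nondegenerate in the sense of Definition~\ref{def:nondeg}, then $\eta(\tau)\to\bar\eta$ in $\cM$.
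\end{theorem}

In case (b) of Theorem~\ref{thm:main}, the integrability condition cannot be weakened, and the saddles cannot be allowed to degenerate.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are two models satisfying Assumption~\ref{ass} with the following properties.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item In the first, every $V^\eta_t$ is Morse--Smale. For each nondecreasing $\Psi\colon[0,\infty)\to[0,\infty)$ with $\Psi(s)=o(\log s)$ as $s\to\infty$, some trajectory with $\int\rho_0\Psi(\rho_0)<\infty$ does not converge.
\item In the second, every $V^\eta_t$ has exactly five critical points, and some trajectory with $\rho_0\le1$ does not converge.
\end{enumerate}
These initial data are compactly supported and independent of the depth.
\end{theorem}

Our standing assumption is \cite[Assumption 1.3]{Isobe}.

\begin{assumption}[Analyticity and growth]\label{ass}
The loss is continuous, $|\ell(x,y)|\le C(1+|x|^2)$, and $L\ge0$ on $\cM$.
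Each compact subset of $\R^d$ has a complex neighborhood $O$ such that $\ell$ has a continuous extension to $O\times\cY$, holomorphic in $x$.
The field $v$ is real-analytic, and for some $p\in[0,2)$,
\begin{align*}
 |D_\theta^jv|&\le C(1+|\theta|^{(p-j)_+})(1+|x|)&&(j=0,1),\\
 |D_x^iD_\theta^jv|&\le C(1+|\theta|^{2-j})(1+|x|)^j&&(i\ge1,\ i+j\le2),\\
 |D_\theta^2v|&\le C(1+|x|^2).
\end{align*}
\end{assumption}

The \emph{index} $\ind c$ of a critical point $c$ of a potential is the number of negative eigenvalues of the Hessian at $c$.

\begin{definition}[Single-well and Morse--Smale potentials]\label{def:MS}
Let $V$ be a layer potential whose Hessian is invertible at every critical point.
We call $V$ \emph{single-well} if it has only one critical point.
We call $V$ \emph{Morse--Smale} if $\ind c_+<\ind c_-$ whenever a nonconstant solution of $\dot\gamma=-\nabla V(\gamma)$ tends to $c_\pm$ as $\tau\to\pm\infty$.
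\end{definition}

The index condition follows from the usual transversality of stable and unstable manifolds, and it is the only consequence of transversality that we use.
It is automatic when $m=1$ and for single-well potentials.

To define nondegeneracy, let $\bar\eta$ be a critical point and put $\bar z=z^{\bar\eta}=(\bar X,\bar P)$.
Let $\sv(t,\theta)$ be the smallest singular value of $\nabla^2V^{\bar z}_t(\theta)$.
If $\bar z$ is perturbed in a direction $\zeta\in\cZ$, a critical point $\theta$ of $V_t^{\bar z}$ with $\sv(t,\theta)>0$ moves, to first order, by
\[
 h_\zeta(t,\theta)\coloneqq-\bigl(\nabla^2V_t^{\bar z}(\theta)\bigr)^{-1}\,\partial_\lambda\big|_{\lambda=0}\nabla V_t^{\bar z+\lambda\zeta}(\theta).
\]
Let $\mathsf L\zeta\coloneqq\hat z=(\hat X,\hat P)$ be the resulting first-order change of the state and costate:
\begin{equation}\label{eq:linearized}
\begin{gathered}
 \partial_t\hat z_t=\int\bigl(D_zF(\bar z_t,\theta)\hat z_t+D_\theta F(\bar z_t,\theta)h_\zeta(t,\theta)\bigr)\dd\bar\eta_t(\theta),\\
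 \hat X_0=0,\qquad\hat P_1=\nabla_x^2\ell(\bar X_1,y)\hat X_1 .
\end{gathered}
\end{equation}

\begin{definition}[Nondegenerate critical points]\label{def:nondeg}
The critical point $\bar\eta$ is \emph{nondegenerate} if
\begin{enumerate}[label=(N\arabic*)]
\item each $V_t^{\bar\eta}$ has finitely many critical points;
\item $\bar\eta\{(t,\theta):\sv(t,\theta)\le r\}\le Cr^2$ for all $r>0$;
\item the only solution of $\zeta=\mathsf L\zeta$ in $\cZ$ is $\zeta=0$.
\end{enumerate}
\end{definition}

By (N2), $1/\sv$ is $\bar\eta$-integrable, so $\mathsf L$ is well defined.
The exponent $2$ is the one produced when a well is born at a generic fold (Proposition~\ref{prop:tuning}).
Condition (N3) concerns only displacements of the atoms with their masses fixed.
It does not require $\bar\eta$ to be isolated among critical points, since the masses can also vary.

\subsection{Proof strategy: settling times and a forced gradient flow}
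With several wells, the \L{}ojasiewicz--Simon inequality for $|\partial J|$ used in \cite{Isobe} is false in general.
Moving a small mass to another critical point of the potential can produce a nearby critical point of $J$ with a different energy (Remark~\ref{rem:noLS}).
We therefore follow individual neurons.

At late times the potentials vary slowly, although they are not yet known to converge.
The index condition then allows each neuron at most $m$ passages between critical points.
A neuron that has not settled in a well by time $\tau$ must thus stay near one saddle during an interval $[s,Ms]$, where $s$ is comparable to $\tau$ and $M$ is as large as we wish.
For large $M$, the repulsion from the saddle outweighs all compression of volume before time $s$.
Hence the initial positions of these neurons fill an exponentially small volume, and finite entropy makes the settling time integrable.

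Next, we replace each neuron by a reference neuron in the well where it eventually settles.
The reference neurons solve the gradient flow up to a force with a decreasing integrable majorant.
Their orbit is relatively compact in $L^\infty$, and in that topology a gradient inequality does hold.

\subsection{Related work}

\paragraph{Convergence of mean-field training}
Besides the results mentioned above, Daudin and Delarue \cite{DD} prove a local Polyak--\L{}ojasiewicz inequality near the minimizer of an entropic neural ODE, for generic data and any positive temperature.
In the present paper there is no noise, and entropy appears only as a condition on the initial datum.
Huffman and Cohen \cite{HC} prove convergence of a noiseless mean-field Adam flow when the relevant critical laws form a totally disconnected set, or when a \L{}ojasiewicz inequality on measures is assumed.
Both properties can fail for potentials with several wells.

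\paragraph{Nonlocal gradient flows}
Similar questions arise for the scalar equation $\partial_\tau u=-f(u)+\int f(u)$.
It converges under the nondegeneracy conditions of Andrews and Ball \cite{AB} and of Ball and \c{S}eng\"ul \cite{BS}, which exclude curves of equilibria with fixed phase fractions.
Condition (N3) follows this idea.
For bistable $f$, Hilhorst, Matano, Nguyen and Weber \cite{HMNW} prove convergence when the initial law has no atoms; this is the closest antecedent of case (b) known to us.
The scalar equation preserves order, which has no counterpart here.
Park and Pego \cite{ParkPego} obtain nonconvergence by releasing infinitely many small masses from an unstable state at widely separated times.
Our examples in Theorem~\ref{thm:sharp} use their mechanism.

\paragraph{Gradient inequalities and saddles}
The method of gradient inequalities is due to \L{}ojasiewicz \cite{Loj} and Simon \cite{Simon}.
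Proposition~\ref{prop:LS} localizes \cite[Lemma 5.10]{Isobe}, which builds on \cite{FIP}.
Forced analytic gradient systems are treated in \cite{HT,CJ} under a power decay of the tail integral of the squared force.
We need a variant at the endpoint, for forces with a decreasing integrable majorant.
Almost sure avoidance of saddles for a fixed function is well known; see \cite{LSJR}.
We also use the breaking of gradient lines from Morse theory \cite{Schwarz}.

\subsection{Organization of the paper}
Sections~\ref{sec:lift} and~\ref{sec:orbit} set up the lifted flow and its limit points.
Section~\ref{sec:settle} estimates the settling time.
Theorems~\ref{thm:main} and~\ref{thm:second} are proved in Sections~\ref{sec:LS} and~\ref{sec:second}.
Section~\ref{sec:examples} verifies the hypotheses in examples and proves Theorem~\ref{thm:sharp}.
Three technical proofs are deferred to Appendix~\ref{app}.

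\section{Lifted framework and gradient representation}\label{sec:lift}

From now on, Assumption~\ref{ass} is in force.
Constants $C,c>0$ may depend on the trajectory, but not on $t$ or $\tau$.

Let $\Omega=[0,1]^2$.
We equip $I\times\Omega$ with the Lebesgue measure $\Prob$, write $\E$ for the expectation, and denote the first coordinate by $t$.
Set
\[
 \cH\coloneqq L^2(I\times\Omega;\R^m),\qquad\cV\coloneqq L^\infty(I\times\Omega;\R^m).
\]
For $\Theta\in\cH$, let $\Law\Theta\in\cM$ be the family of the laws of $\Theta(t,\cdot)$.
Every element of $\cM$ is of this form, and $d_\cM(\Law\Theta,\Law\Phi)\le\|\Theta-\Phi\|_\cH$.
We write $\tJ(\Theta)$, $z^\Theta$ and $V_t^\Theta$ for the objective, the state--costate pair and the potentials of $\Law\Theta$.

The following facts are quoted from \cite[Theorem 2.7, Corollaries 3.3 and 5.9, Propositions 5.5, 5.6 and 5.8]{Isobe}.

\begin{proposition}[Calculus for the lifted objective]\label{prop:calculus}
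\leavevmode
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Exactly one curve of maximal slope of $J$ starts from each $\eta_0\in\cM$.
\item $\tJ\in C^1(\cH)$, with $D\tJ(\Theta)=\nabla V_t^\Theta(\Theta)$ and $|\partial J|(\Law\Theta)=\|D\tJ(\Theta)\|_\cH$.
\item Let $A_\Theta$ be multiplication by $\nabla^2V^\Theta_t(\Theta)$. There are compact self-adjoint operators $K_\Theta$ on $\cH$, norm-continuous in $\Theta\in\cH$, such that
\[
 D\tJ(\Theta+h)-D\tJ(\Theta)=\int_0^1(A_{\Theta+sh}+K_{\Theta+sh})h\dd s .
\]
Moreover, $D\tJ$ is Lipschitz on bounded subsets of $\cH$.
\item The maps $\tJ\colon\cV\to\R$ and $D\tJ\colon\cV\to\cV$ are real-analytic. At $\Theta\in\cV$, the derivative of the latter is $A_\Theta+K_\Theta$, and $K_\Theta$ is bounded from $\cH$ to $\cV$.
\end{enumerate}
\end{proposition}

The parameter-Hessian condition is a standing hypothesis in \cite[Section 5]{Isobe}, but it plays no role in these statements.
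Indeed, it holds for large $\epsilon$, and (3) and (4) are unaffected by a change of $\epsilon$.

We need a stability estimate that is linear in the displaced mass.

\begin{lemma}[Stability of the state and costate]\label{lem:stability}
For $\Theta,\Phi$ in a bounded subset of $\cH$, we have $\|z^\Theta\|_\cZ\le C$ and
\[
 \|z^\Theta-z^\Phi\|_\cZ\le C\,\E\bigl[(1+|\Theta|+|\Phi|)\,|\Theta-\Phi|\bigr]\le C\|\Theta-\Phi\|_\cH .
\]
\end{lemma}

\begin{proof}
We have $|v|\le C(1+|\theta|^2)(1+|x|)$ and $|D_xv|\le C(1+|\theta|^2)$.
Gronwall's inequality therefore bounds $X$, and then $P$.
For bounded $z$, Assumption~\ref{ass} gives $|D_zF|\le C(1+|\theta|^2)$ and $|D_\theta F|\le C(1+|\theta|)$, so that
\[
 |F(z,\theta)-F(z',\theta')|\le C(1+|\theta|^2)|z-z'|+C(1+|\theta|+|\theta'|)|\theta-\theta'| .
\]
By Cauchy's formula, the $x$-derivatives of $\ell$ are jointly continuous, so $\nabla_x\ell$ is locally Lipschitz in $x$, uniformly in $y$.
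Subtract the two systems \eqref{eq:system} and apply Gronwall's inequality, first to $X$ and then to $P$.
The last bound is the Cauchy--Schwarz inequality.
\end{proof}

\section{Boundedness and limit points of the orbit}\label{sec:orbit}

Choose $\Theta(0)\in\cH$ with law $\eta_0$, and solve $\dot\Theta=-D\tJ(\Theta)$ in $\cH$.
Since $\frac{\mathrm d}{\mathrm d\tau}\tJ(\Theta)=-\|\dot\Theta\|_\cH^2$ and $\tJ(\Theta)\ge\frac\epsilon2\|\Theta\|_\cH^2$, the solution is global and bounded.
The metric speed of $\Law\Theta(\tau)$ is at most $\|\dot\Theta\|_\cH=|\partial J|(\Law\Theta)$.
Hence this is a curve of maximal slope, and $\Law\Theta(\tau)=\eta(\tau)$.
The energy decreases to a limit $J_\infty$.
The map $\tau\mapsto\dot\Theta(\tau)$ is Lipschitz, so
\begin{equation}\label{eq:dissipation}
 \int_0^\infty\|\dot\Theta\|_\cH^2\dd\tau<\infty,\qquad\|\dot\Theta(\tau)\|_\cH\to0 .
\end{equation}

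Put $z(\tau)\coloneqq z^{\Theta(\tau)}$ and $U_{t,\tau}\coloneqq V_t^{z(\tau)}$.
The curve $z(\tau)$ is bounded, and $(p-1)_+<1$.
Thus there are $\Lambda>0$ and $R>1$ such that, for all $z$ in the closure of this curve and all $t$,
\begin{equation}\label{eq:confine}
 |\nabla^2V_t^z|\le\Lambda\ \text{ on }\R^m,\qquad\theta\cdot\nabla V_t^z(\theta)\ge\frac\epsilon2|\theta|^2\ \text{ for }|\theta|\ge R-1 .
\end{equation}
Let $B\coloneqq\{|\theta|\le R\}$.
By \eqref{eq:potential}, for $z,z'$ in a bounded subset of $\cZ$,
\begin{equation}\label{eq:Vlip}
 \|V_t^z-V_{t'}^{z'}\|_{C^3(B)}\le C\sup_S|z_t-z'_{t'}| .
\end{equation}

A \emph{characteristic} of layer $t$ is a solution of $\dot\theta=-\nabla U_{t,\tau}(\theta)$.
This equation is globally Lipschitz, both in $\R^m$ and in $\cH$.
By uniqueness in $\cH$, we may take $\Theta(\tau)$ to be, pointwise on $I\times\Omega$, the characteristic issued from $\Theta(0)$.
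By \eqref{eq:confine}, the ball $B$ is forward invariant and
\begin{equation}\label{eq:absorb}
 |\theta(\tau)|\le\max\{R,\e^{-\epsilon\tau/2}|\theta(0)|\}.
\end{equation}
By Liouville's formula, the Lebesgue measure of every Borel set $E\subset\R^m$ satisfies
\begin{equation}\label{eq:liouville}
 \bigl|\{\theta(0):\theta(s)\in E\}\bigr|\le\e^{m\Lambda s}|E| .
\end{equation}

\begin{lemma}[Limit points]\label{lem:limit}
The orbit of $z(\tau)$ is relatively compact in $\cZ$, and that of $\eta(\tau)$ is narrowly relatively compact.
If $\tau_k\to\infty$ and $\eta(\tau_k)\to\bar\eta$ narrowly, then $\bar\eta$ is a critical point supported in $I\times B$, with $J(\bar\eta)=J_\infty$, and $z(\tau_k)\to z^{\bar\eta}$ in $\cZ$.
\end{lemma}

\begin{proof}
Let $\hat\Theta(\tau)$ be the pointwise projection of $\Theta(\tau)$ onto $B$.
By \eqref{eq:absorb}, $\|\Theta-\hat\Theta\|_\cH\to0$, and hence $z(\tau)-z^{\hat\Theta(\tau)}\to0$.
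The solutions of \eqref{eq:system} associated with $B$-valued parameters are uniformly Lipschitz in $t$.
By Gronwall's inequality they are also equicontinuous in $(x,y)$.
The compactness statements follow from the theorems of Arzel\`a--Ascoli and Prokhorov.

The limit $\bar\eta$ is also the narrow limit of $\Law\hat\Theta(\tau_k)$, so it is supported in $I\times B$, and its first marginal is the Lebesgue measure.
We can therefore pass to the limit in the integral form of \eqref{eq:system}.
Every accumulation point of $z(\tau_k)$ solves this system for $\bar\eta$, and so equals $z^{\bar\eta}$.
Passing to the limit in the same way in $\tJ(\hat\Theta)$ and $\|D\tJ(\hat\Theta)\|_\cH^2$, and using \eqref{eq:dissipation}, gives $J(\bar\eta)=J_\infty$ and $|\partial J|(\bar\eta)=0$.
\end{proof}

By Lemma~\ref{lem:limit} and \eqref{eq:Vlip}, the family
\[
 \cF\coloneqq\{V_t^{\bar\eta}:t\in I,\ \bar\eta\text{ is a limit point}\}
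\]
is compact in $C^3(B)$.
Using also Lemma~\ref{lem:stability} and \eqref{eq:dissipation}, we obtain, uniformly in $t$ as $\tau\to\infty$,
\begin{equation}\label{eq:slow}
 \dist_{C^3(B)}(U_{t,\tau},\cF)\to0,\qquad\sup_{s'>s\ge\tau}\frac{\|U_{t,s'}-U_{t,s}\|_{C^3(B)}}{s'-s}\to0 .
\end{equation}

\section{Escape from saddles and the settling time}\label{sec:settle}

In this section we suppose that every $V\in\cF$ is Morse--Smale.
This holds in both cases of Theorem~\ref{thm:main}.
First, we label the critical points of the late-time potentials.

\begin{lemma}[Branches of critical points]\label{lem:branches}
There are $a,\tau_0>0$, $\delta_0\in(0,1)$, and continuous maps $c_1,\dots,c_n\colon I\times[\tau_0,\infty)\to\R^m$ that list the critical points of $U_{t,\tau}$ and have the following properties.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item The closed balls of radius $\delta_0$ about the points $c_i(t,\tau)$ are disjoint and lie in $B$. On the $i$th ball, $\nabla^2U_{t,\tau}$ has no eigenvalue in $(-a,a)$, and its number $\iota_i$ of negative eigenvalues depends only on $i$.
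\item The maps $c_i(\cdot,\tau)$ are equicontinuous. Put $H_i(t,\tau)\coloneqq\nabla^2U_{t,\tau}(c_i(t,\tau))$. The Lipschitz constants of $c_i(t,\cdot)$ and $H_i(t,\cdot)$ on $[\tau,\infty)$ tend to $0$ as $\tau\to\infty$, uniformly in $t$.
\item For each $\delta\in(0,\delta_0]$ there is $g>0$ such that $|\nabla U_{t,\tau}(\theta)|>g$ whenever $\theta\in B$ and $\min_i|\theta-c_i(t,\tau)|\ge\delta$.
\end{enumerate}
In case \textup{(a)} of Theorem~\ref{thm:main}, $n=1$ and $\iota_1=0$.
\end{lemma}

The proof is in Appendix~\ref{app:branches}.
Given $\delta$, we say that a characteristic of layer $t$ lies in the $i$th \emph{tube} at time $\tau\ge\tau_0$ if $|\theta(\tau)-c_i(t,\tau)|\le\delta$.
We call the tube a \emph{well} if $\iota_i=0$, and a \emph{saddle tube} otherwise.

\begin{lemma}[Dynamics inside a tube]\label{lem:tubes}
If $\delta$ is small and $\tau_0$ is large, the following statements hold for every $t\in I$.
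\begin{enumerate}[label=\textup{(\arabic*)}]
\item A characteristic never leaves a well. The distance between two characteristics in the same well decreases at least at the exponential rate $a$. For $\iota_i=0$, the characteristic $\vartheta_i(t,\tau)$ with $\vartheta_i(t,\tau_0)=c_i(t,\tau_0)$ satisfies $\sup_t|\vartheta_i(t,\tau)-c_i(t,\tau)|\to0$.
\item Let $s'\ge s\ge\tau_0$. The positions at time $s$ of the characteristics that stay in a given saddle tube during $[s,s']$ form a set of measure at most $C\e^{-\kappa(s'-s)}$, where $\kappa\coloneqq a^2/(2\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In a well, $\nabla^2U_{t,\tau}\ge a$.
This gives the contraction, as well as
\[
 \frac{\mathrm d}{\mathrm d\tau}|\theta-c_i|\le-a|\theta-c_i|+|\partial_\tau c_i|\quad\text{for a.e.\ }\tau .
\]
Take $\tau_0$ so large that $|\partial_\tau c_i|\le a\delta/2$.
Then the well is invariant.
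The last assertion follows because $\partial_\tau c_i\to0$ uniformly.

(2) Let $h$ be the difference of two characteristics in the tube.
Then $\dot h=-(H_i+\mathcal E)h$, with a matrix $\mathcal E$ of norm at most $C\delta$.
For small $\delta$ and large $\tau_0$, the quantity $\mathfrak q\coloneqq-H_ih\cdot h$ satisfies
\[
 \dot{\mathfrak q}=2|H_ih|^2+2H_ih\cdot\mathcal Eh-(\partial_\tau H_i)h\cdot h\ge a^2|h|^2\ge2\kappa\,\mathfrak q
\]
almost everywhere.
Fix an eigenvector of $H_i(t,s)$ with a negative eigenvalue.
If $h(s)$ is parallel to it, then
\[
 a|h(s)|^2\le\mathfrak q(s)\le\e^{-2\kappa(s'-s)}\mathfrak q(s')\le4\Lambda\delta^2\e^{-2\kappa(s'-s)} .
\]
Thus every line in that direction meets the set under consideration in a set of diameter at most $C\e^{-\kappa(s'-s)}$.
The set is closed and contained in a ball of radius $\delta$, so Fubini's theorem gives the claim.
\end{proof}

We fix such $\delta$ and $\tau_0$, and the corresponding $g$ from Lemma~\ref{lem:branches}.
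The index condition enters through the following lemma, which is proved in Appendix~\ref{app:index}.

\begin{lemma}[Index drop along gradient segments]\label{lem:index}
There is $g'\in(0,g/4)$ with the following property.
Let $V\in\cF$, and let $\gamma\colon[0,s]\to B$ solve $\dot\gamma=-\nabla V(\gamma)$.
Suppose that $|\nabla V(\gamma)|\le2g'$ at both endpoints and $|\nabla V(\gamma)|\ge g/2$ somewhere.
Then $\nabla^2V$ has fewer negative eigenvalues at $\gamma(s)$ than at $\gamma(0)$.
\end{lemma}

\begin{lemma}[Time spent outside the tubes]\label{lem:transit}
There are $T_*>0$ and $\tau_1\ge\tau_0$ such that the following holds in every layer.
If a characteristic lies in $B$ at a time $s\ge\tau_1$, then it lies in a tube at all times $\tau\ge s$, except on at most $m+1$ intervals of length at most $2T_*$.
\end{lemma}

\begin{proof}
Choose $T_*$ such that $T_*(g'/2)^2$ exceeds the oscillation on $B$ of every $V\in\cF$.
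Each gradient segment of such a $V$ in $B$, of duration $T_*$, then contains a point where $|\nabla V|\le g'/2$.

On a time interval of length at most $2T_*$ in $[s,\infty)$, compare the characteristic $\theta$ with a gradient segment $\gamma$ having the same starting point.
For its potential, take the element $V\in\cF$ closest to $U_{t,\tau}$ at the starting time.
Both curves stay in $B$.
By \eqref{eq:slow} and Gronwall's inequality, we can choose $\tau_1$, independently of $t$ and $\theta$, such that throughout the interval
\begin{equation}\label{eq:shadow}
 |\nabla U_{t,\tau}(\theta)-\nabla V(\gamma)|<g'/2,\qquad|\nabla^2U_{t,\tau}(\theta)-\nabla^2V(\gamma)|<a .
\end{equation}

Consequently, for every $j\ge0$ there is a time $s_j\in[s+jT_*,s+(j+1)T_*]$ at which $|\nabla U_{t,s_j}(\theta(s_j))|\le g'$.
At that time the characteristic lies in a tube, whose index we call $k_j$.
If it stays in the union of the tubes during $[s_j,s_{j+1}]$, then it stays in one tube, and $k_{j+1}=k_j$.
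Otherwise $|\nabla U_{t,\tau}(\theta)|>g$ somewhere on this interval.
By \eqref{eq:shadow}, Lemma~\ref{lem:index} applies to the comparison segment, and the indices at its endpoints are $k_j$ and $k_{j+1}$.
Hence $k_{j+1}<k_j$.
This can happen at most $m$ times.
The remaining exceptional interval is $[s,s_0]$.
\end{proof}

Let $T(t,\theta)\in[\tau_0,\infty]$ be the first time at which the characteristic of layer $t$ with $\theta(0)=\theta$ lies in a well.
The sets $\{T\le\tau\}$ are closed, so this function is Borel.
We also write $T$ for the random variable $T(t,\Theta(0))$, and call it the \emph{settling time}.

\begin{proposition}[Integrability of the settling time]\label{prop:settle}
In both cases of Theorem~\ref{thm:main}, $\E T<\infty$.
In case \textup{(a)}, and in case \textup{(b)} with $\rho_0\in L^q$ for some $q>1$, we have $\Prob(T>\tau)\le C\e^{-c\tau}$.
\end{proposition}

\begin{proof}
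Put $M\coloneqq1+(m\Lambda+1)/\kappa$ and $\beta\coloneqq M^{-2m-3}$, and consider
\[
 N_\tau\coloneqq\{(t,\theta):|\theta|\le R\e^{\epsilon\beta\tau/2},\ T(t,\theta)>\tau\}.
\]

\textbf{Step 1 (volume of the unsettled set).}
Divide $[\beta\tau,\tau]$ into the $2m+3$ windows $[s,Ms]$, where $s=M^j\beta\tau$ and $0\le j\le2m+2$.
Let $\tau$ be so large that $\beta\tau\ge\tau_1$ and every window is longer than $2T_*$.
By \eqref{eq:absorb}, a characteristic issued from $N_\tau$ lies in $B$ at time $\beta\tau$.
Each of its exceptional intervals from Lemma~\ref{lem:transit} meets at most two windows, so some window meets none of them.
During that window the characteristic stays in one tube, and this is a saddle tube because $T(t,\theta)>\tau$.

In case (a) there are no saddle tubes, so $N_\tau$ is empty.
In general, fix a layer, a window $[s,Ms]$ and a saddle tube.
By Lemma~\ref{lem:tubes} and \eqref{eq:liouville}, the corresponding initial points have measure at most
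\[
 C\e^{m\Lambda s}\e^{-\kappa(M-1)s}=C\e^{-s}\le C\e^{-\beta\tau}.
\]
Summing over windows and tubes and integrating in $t$, we get $|N_\tau|\le C\e^{-\beta\tau}$.

\textbf{Step 2 (from volume to mass).}
Chebyshev's inequality gives
\[
 \Prob(T>\tau)\le C\e^{-\epsilon\beta\tau}+\eta_0(N_\tau),
\]
which settles case (a).
In case (b), split $N_\tau$ according to whether $\rho_0\le\e^{\beta\tau/2}$.
Then
\[
 \eta_0(N_\tau)\le C\e^{-\beta\tau/2}+\int_{\{\rho_0>\e^{\beta\tau/2}\}}\rho_0 .
\]
The integral of the last term over $\tau\in(0,\infty)$ equals $\frac2\beta\int\rho_0\log_+\rho_0$, so $\E T<\infty$.
If $\rho_0\in L^q$, the same term is at most $\e^{-(q-1)\beta\tau/2}\int\rho_0^q$.
\end{proof}

\section{\L{}ojasiewicz--Simon inequality and long-time convergence}\label{sec:LS}

\subsection{A gradient inequality in the uniform topology}
The next inequality requires positivity of the Hessian only at the points occupied by neurons.
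In exchange, it holds on a neighborhood in $\cV$ rather than in $\cH$.

\begin{proposition}[Localized gradient inequality]\label{prop:LS}
Let $\Phi^*\in\cV$ satisfy $D\tJ(\Phi^*)=0$ and $\nabla^2V_t^{\Phi^*}(\Phi^*)\ge a>0$ almost everywhere.
Then there are $\alpha\in(0,1/2]$ and $C,r>0$ such that
\[
 |\tJ(\Phi)-\tJ(\Phi^*)|^{1-\alpha}\le C\|D\tJ(\Phi)\|_\cH\qquad\text{whenever }\|\Phi-\Phi^*\|_\cV<r .
\]
\end{proposition}

\begin{proof}
We use the finite-rank correction of \cite{FIP} and \cite[Lemma 5.10]{Isobe}.
Put $\cG(u)\coloneqq\tJ(\Phi^*+u)-\tJ(\Phi^*)$, $A\coloneqq A_{\Phi^*}$ and $K\coloneqq K_{\Phi^*}$.
Let $\Pi$ be the spectral projection of $K$ onto $(-\infty,-a/2)$, and set $Q\coloneqq-K\Pi$.
Then $K+Q\ge-a/2$.
By Proposition~\ref{prop:calculus}, the range $E$ of $Q$ is a finite-dimensional subspace of $\cV$.

The operators $A_\Phi$ and $K_\Phi$ are norm-continuous in $\Phi\in\cV$.
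Hence $A_{\Phi^*+u}+K_{\Phi^*+u}+Q\ge a/4$ for $u$ in a small ball of $\cV$ about $0$.
On that ball, the map $\cN\coloneqq D\cG+Q$ therefore satisfies
\begin{equation}\label{eq:monotone}
 \|\cN(u)-\cN(w)\|_\cH\ge\frac a4\|u-w\|_\cH .
\end{equation}

The coercive operator $A+K+Q$ is invertible on $\cH$.
If $(A+K+Q)u=f\in\cV$, then $u=A^{-1}(f-(K+Q)u)\in\cV$, so it is invertible on $\cV$ as well.
By the analytic inverse function theorem, $\cN$ has an analytic inverse near $0$ in $\cV$.
The restriction $\cG_E$ of $\cG\circ\cN^{-1}$ to $E$ is analytic.
\L{}ojasiewicz's inequality \cite{Loj} gives $|\cG_E|^{1-\alpha}\le C|D\cG_E|$ near $0$, for some $\alpha\in(0,1/2]$; this is trivial if $E=\{0\}$.

For $u$ small in $\cV$, let $w\coloneqq\cN^{-1}(Qu)$.
Then $\cN(u)-\cN(w)=D\cG(u)$, so \eqref{eq:monotone} gives $\|u-w\|_\cH\le C\|D\cG(u)\|_\cH$.
Since $D\cG$ is Lipschitz on bounded subsets of $\cH$, it follows that
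\[
 \|D\cG(w)\|_\cH\le C\|D\cG(u)\|_\cH,\qquad|\cG(u)-\cG(w)|\le C\|D\cG(u)\|_\cH^2 .
\]
Moreover, $|\cG(w)|^{1-\alpha}=|\cG_E(Qu)|^{1-\alpha}\le C\|D\cG(w)\|_\cH$ by the chain rule.
These three estimates prove the claim, because $2(1-\alpha)\ge1$.
\end{proof}

\subsection{Long-time convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (reference neurons).}
By Proposition~\ref{prop:settle}, almost every neuron settles.
For each well $i$, let $E_i\subset I\times\Omega$ be the event that the neuron settles in that well.
With $\vartheta_i$ from Lemma~\ref{lem:tubes}, define
\[
 \Phi(\tau)\coloneqq\sum_{i:\,\iota_i=0}\mathbf 1_{E_i}\,\vartheta_i(t,\tau)\quad(\tau\ge\tau_0),\qquad
 \chi(\tau)\coloneqq\E\,\e^{-a(\tau-T)_+}+\e^{-\epsilon\tau}.
\]
The function $\chi$ is decreasing, and $\int_0^\infty\chi=\E T+1/a+1/\epsilon<\infty$.

On $\{T\le\tau\}$, both $\Theta(\tau)$ and $\Phi(\tau)$ lie in $B$, and $|\Theta-\Phi|\le2\delta\e^{-a(\tau-T)}$.
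On $\{T>\tau\}$, the estimate \eqref{eq:absorb} gives $(1+|\Theta|+|\Phi|)^2\le C(1+\e^{-\epsilon\tau}|\Theta(0)|^2)$.
Therefore $\E[(1+|\Theta|+|\Phi|)|\Theta-\Phi|]\le C\chi$.
Together with Lemma~\ref{lem:stability}, this yields
\begin{equation}\label{eq:ghost}
 \|\Theta(\tau)-\Phi(\tau)\|_\cH^2+\|z(\tau)-z^{\Phi(\tau)}\|_\cZ\le C\chi(\tau).
\end{equation}
Since $\dot\Phi=-\nabla U_{t,\tau}(\Phi)$, we conclude from \eqref{eq:Vlip} that
\begin{equation}\label{eq:forced}
 \dot\Phi=-D\tJ(\Phi)+f,\qquad\|f(\tau)\|_\cV\le C\chi(\tau).
\end{equation}

\textbf{Step 2 (the gradient inequality along the orbit).}
The maps $c_i(\cdot,\tau)$ are equicontinuous, and $\vartheta_i-c_i\to0$ uniformly.
Hence the orbit of $\Phi$ is relatively compact in $\cV$.
Moreover, $\nabla U_{t,\tau}(\Phi)\to0$ uniformly and $\nabla^2U_{t,\tau}(\Phi)\ge a$.
By \eqref{eq:ghost}, every accumulation point of $\Phi(\tau)$ in $\cV$ as $\tau\to\infty$ satisfies the hypotheses of Proposition~\ref{prop:LS}, and $\tJ(\Phi(\tau))\to J_\infty$.

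Cover the compact set of accumulation points by finitely many balls from that proposition, and let $\alpha$ be the smallest of their exponents.
With $G(\tau)\coloneqq\|D\tJ(\Phi(\tau))\|_\cH$, we obtain
\[
 |\tJ(\Phi(\tau))-J_\infty|^{1-\alpha}\le CG(\tau)\qquad\text{for all large }\tau .
\]
By \eqref{eq:forced}, $\frac{\mathrm d}{\mathrm d\tau}\tJ(\Phi)\le-\frac12G^2+C\chi^2$.
Integration over $[\tau,\infty)$ gives, for large $\tau$,
\begin{equation}\label{eq:Y}
 Y(\tau)\coloneqq\int_\tau^\infty G^2\le CG(\tau)^{1/(1-\alpha)}+b(\tau),\qquad b(\tau)\coloneqq C\int_\tau^\infty\chi^2>0 .
\end{equation}

\textbf{Step 3 (finite length).}
On the set $\{Y\ge2b\}$, \eqref{eq:Y} gives $Y^{1-\alpha}\le CG$.
There $G\le CG^2Y^{\alpha-1}\le-C(Y^\alpha)'$, so $G$ is integrable over this set.

For the complement, let $D_k\coloneqq[2^k,2^{k+1}]\cap\{Y<2b\}$.
If $D_k$ is nonempty and $s=\inf D_k$, then $\int_{D_k}G^2\le Y(s)\le2b(2^k)$.
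By the Cauchy--Schwarz inequality and the monotonicity of $\chi$,
\[
 \sum_k\int_{D_k}G\le C\sum_k2^{k/2}b(2^k)^{1/2}\le C\sum_k2^{k/2}\sum_{j\ge k}2^{j/2}\chi(2^j)\le C\sum_j2^j\chi(2^j)<\infty ,
\]
where the sums run over large indices.
Thus $\|\dot\Phi\|_\cH\le G+C\chi$ is integrable.
Hence $\Phi(\tau)$ converges in $\cH$ to some $\Phi^*$, and so does $\Theta(\tau)$ by \eqref{eq:ghost}.
It follows that $\eta(\tau)\to\eta^*\coloneqq\Law\Phi^*$ in $\cM$, and $\eta^*$ is critical by Lemma~\ref{lem:limit}.

\textbf{Step 4 (form of the limit).}
Along a subsequence, the center $c_i(\cdot,\tau)$ of each well converges uniformly to a continuous curve $\theta_i$.
Then $\nabla V_t^{\eta^*}(\theta_i(t))=0$, $\nabla^2V_t^{\eta^*}(\theta_i(t))\ge a$, and $\Phi^*=\sum_i\mathbf 1_{E_i}\theta_i(t)$.
This is the asserted form, with $\omega_i(t)$ the measure of the section of $E_i$ at $t$.
Since $\eta^*$ is supported in $I\times B$, the pair $z^{\eta^*}$ is Lipschitz in $t$.
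By \eqref{eq:Vlip} and the implicit function theorem, so is $\theta_i$.

\textbf{Step 5 (rates).}
If $T$ has an exponential tail, then $\chi(\tau)\le\Prob(T>\tau/2)+\e^{-a\tau/2}+\e^{-\epsilon\tau}\le C\e^{-c\tau}$.
Put $Z\coloneqq Y+\e^{-2c\tau}$.
Then $\sqrt{-Z'}$ is comparable to $G+\e^{-c\tau}$, and \eqref{eq:Y} gives $Z^{1-\alpha}\le C\sqrt{-Z'}$.
Hence $Z$ decays exponentially if $\alpha=1/2$, and $Z=O(\tau^{-1/(1-2\alpha)})$ otherwise.
Furthermore, $\|\dot\Phi\|_\cH\le C\sqrt{-Z'}\le-C(Z^\alpha)'$.
By \eqref{eq:ghost}, we conclude that $d_\cM(\eta(\tau),\eta^*)\le CZ^\alpha+C\chi^{1/2}$.
\end{proof}

\section{Convergence when wells appear and disappear}\label{sec:second}

In this section we use only the results of Sections~\ref{sec:lift} and~\ref{sec:orbit}.
The idea is that a neuron cannot pass to a distant critical point without dissipating energy.
Two nearby limit points therefore differ by a small displacement of the neurons, and this displacement almost solves the linearized problem.

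\begin{proof}[Proof of Theorem~\ref{thm:second}]
Write $\bar z\coloneqq z^{\bar\eta}$ and $\bar V_t\coloneqq V_t^{\bar z}$, and let $\eta(\tau_k)\to\bar\eta$ narrowly with $\tau_k\to\infty$.
We first prove that $z(\tau)\to\bar z$.

Suppose not.
For each small $r>0$ and all large $k$, there is then a first time $\tau_k'>\tau_k$ with $\|z(\tau'_k)-\bar z\|_\cZ=r$.
Along a subsequence, the law of $(t,\Theta(\tau_k),\Theta(\tau_k'))$ converges narrowly to a measure $\pi$ in the variables $(t,\theta,\theta')$.
Its $(t,\theta)$-marginal is $\bar\eta$, and its $(t,\theta')$-marginal is a limit point $\eta'$.
By Lemma~\ref{lem:limit}, $\zeta\coloneqq z^{\eta'}-\bar z$ has norm $r$, and
\begin{equation}\label{eq:twocrit}
 \nabla\bar V_t(\theta)=0=\nabla V_t^{\bar z+\zeta}(\theta')\qquad\pi\text{-a.e.}
\end{equation}
All constants below are independent of $r$.

\textbf{Step 1 (absence of jumps).}
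By \eqref{eq:Vlip}, $|\nabla U_{t,\tau}-\nabla\bar V_t|\le C_1r$ on $B$ for $\tau\in[\tau_k,\tau'_k]$.
Set
\[
 \Sigma_t^r\coloneqq\{\theta\in B:|\nabla\bar V_t(\theta)|\le3C_1r\}.
\]
By \eqref{eq:dissipation} and \eqref{eq:absorb}, with probability tending to one, $\Theta(\tau_k)\in B$ and $|\nabla\bar V_t(\Theta(\tau_k))|\le2C_1r$.
Suppose that such a neuron leaves $\Sigma_t^r$ before time $\tau_k'$.
It must cross the region $2C_1r\le|\nabla\bar V_t|\le3C_1r$, so it covers a distance of at least $C_1r/\Lambda$ at a speed of at least $C_1r$.
Hence $\int_{\tau_k}^\infty|\dot\Theta|^2\dd\tau\ge C_1^2r^2/\Lambda$.
By \eqref{eq:dissipation}, the probability of this event tends to zero.

The set of triples $(t,\theta,\theta')$ for which $\theta$ and $\theta'$ lie in one connected component of $\Sigma_t^r$ is closed.
Indeed, a sequence of compact connected subsets of $B$ has a subsequence converging in the Hausdorff distance, and the limit is connected.
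By the portmanteau theorem, $\pi$ is concentrated on this set.

Let $\varpi(r)$ be the supremum of the diameters of the components of $\Sigma^r_t$, over all $t\in I$.
The same compactness argument and (N1) show that $\varpi(r)\to0$ as $r\to0$.
Thus $h\coloneqq\theta'-\theta$ satisfies $|h|\le\varpi(r)=o(1)$, $\pi$-a.e.

\textbf{Step 2 (linearization of the displacement).}
If $\nabla\bar V_t(\theta)=0$ and $\theta+\xi\in B$, then $|\nabla\bar V_t(\theta+\xi)|\ge\sv|\xi|-C|\xi|^2$, where $\sv=\sv(t,\theta)$.
Suppose that $\sv\ge C_2\sqrt r$, with $C_2$ large.
Then the sphere of radius $8C_1r/\sv$ about $\theta$ does not meet $\Sigma_t^r$, so Step 1 gives $|h|\le8C_1r/\sv$.
A Taylor expansion of \eqref{eq:twocrit} now yields
\[
 |h-h_\zeta|\le C\sv^{-1}(|h|^2+r^2)\le Cr^2\sv^{-3}.
\]
Where $\sv<C_2\sqrt r$, we use only $|h|\le\varpi(r)$ and $|h_\zeta|\le Cr/\sv$.
By (N2) and a dyadic decomposition,
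\[
 \int_{\{\sv\ge C_2\sqrt r\}}\sv^{-3}\dd\bar\eta\le Cr^{-1/2},\qquad
 \int_{\{\sv<C_2\sqrt r\}}\sv^{-1}\dd\bar\eta\le Cr^{1/2},\qquad
 \bar\eta\{\sv<C_2\sqrt r\}\le Cr .
\]
It follows that $\int|h-h_\zeta|\dd\pi\le Cr(\sqrt r+\varpi(r))$.
In particular, $\int|h|\dd\pi\le Cr$, and hence $\int|h|^2\dd\pi\le Cr\varpi(r)$.

\textbf{Step 3 (convergence of the state and costate).}
Subtract the systems \eqref{eq:system} for $\eta'$ and $\bar\eta$.
With $\pi_t$ the disintegration of $\pi$, we get
\[
 \partial_t\zeta_t=\int\bigl(F(\bar z_t+\zeta_t,\theta+h)-F(\bar z_t,\theta)\bigr)\dd\pi_t .
\]
By Taylor's formula and Step 2, $\zeta$ solves \eqref{eq:linearized} up to a source of size $o(r)$ in $L^1(I;C(S))$ and an error $O(r^2)$ in the terminal condition.
Gronwall's inequality, applied forward and then backward, gives $\|\zeta-\mathsf L\zeta\|_\cZ=o(r)$.

On the other hand, $\mathsf L$ is compact.
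To see this, let $\|\zeta\|_\cZ\le1$.
Then $|h_\zeta|\le C/\sv$, so $\mathsf L\zeta$ is bounded, and $|\partial_t\mathsf L\zeta|$ is dominated by the fixed integrable function $C(1+\int\sv^{-1}\dd\bar\eta_t)$.
Equicontinuity in $(x,y)$ follows from Gronwall's inequality, because $h_\zeta$ does not depend on $(x,y)$ and the coefficients of \eqref{eq:linearized} are uniformly continuous.
By (N3) and the Fredholm alternative, $\|\zeta-\mathsf L\zeta\|_\cZ\ge c\|\zeta\|_\cZ$ for all $\zeta\in\cZ$.
For small $r$ this is a contradiction, so $z(\tau)\to\bar z$.

\textbf{Step 4 (convergence of the neurons).}
By \eqref{eq:dissipation}, the velocity of almost every neuron is square-integrable in $\tau$.
It is also uniformly continuous once the neuron has entered $B$, so it tends to zero.
By Step 3, the accumulation points of the neuron are critical points of $\bar V_t$.
They form a connected set, which is a single point by (N1).
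Thus $\Theta(\tau)$ converges almost everywhere, and hence in $\cH$ by \eqref{eq:absorb} and dominated convergence.
The law of the limit is $\bar\eta$.
\end{proof}

\section{Examples, sharpness, and limitations}\label{sec:examples}

\subsection{Checkable cases}
The first example is a standard architecture whose potentials can be nonconvex but are always single-well.

\begin{example}[Arbitrarily small weight decay]
Let $v(x,\theta)=\tanh(Wx+b)$, applied componentwise, with $\theta=(W,b)$.
Let $\mu_0=\delta_{(x,y)}$ be a single training pair, and let $\ell$ be any loss allowed by Assumption~\ref{ass}.
Put $\xi=(X_t,1)$.
Then $V_t^\eta$ is the sum, over the rows $w_k$ of $(W,b)$, of $\frac\epsilon2|w_k|^2+P_t^k\tanh(w_k\cdot\xi)$.
At a critical point, $w_k$ is parallel to $\xi$, and $u=w_k\cdot\xi$ solves
\[
 \epsilon\,u\cosh^2u=-P_t^k|\xi|^2 .
\]
This equation has exactly one solution.
It satisfies $P_t^k\tanh''(u)\ge0$, so the Hessian there is at least $\epsilon$.
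By Theorem~\ref{thm:main}(a), the flow converges for every $\epsilon>0$ and every $\eta_0\in\cM$.
If $\nabla_x\ell(x,y)\ne0$, the potential of $\eta\equiv\delta_0$ is nonconvex for small $\epsilon$, so the parameter-Hessian condition fails.
\end{example}

The second example allows any data distribution and any number of wells.
It describes the training of a small correction to a fixed network.

\begin{proposition}[Fine-tuning]\label{prop:tuning}
Let $v_0(x)$, $v_1(x,\theta)$ and $\ell\ge0$ be as in Assumption~\ref{ass}, and let $\epsilon_1>0$.
Let $(X^0,P^0)$ solve \eqref{eq:system} for the field $v_0$, and put
\[
 W_t(\theta)\coloneqq\frac{\epsilon_1}2|\theta|^2+\int_SP^0_t\cdot v_1(X^0_t,\theta)\dd\mu_0 .
\]
Suppose that $0$ is a regular value of $(t,\theta)\mapsto(\nabla W_t(\theta),\det\nabla^2W_t(\theta))$ on $I\times\R^m$.
Then for every $E>0$ there is $\lambda_0>0$ with the following property.
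For $v=v_0+\lambda v_1$ and $\epsilon=\lambda\epsilon_1$, where $0<\lambda\le\lambda_0$, every critical point with $J\le E$ is nondegenerate.
In particular, every trajectory with $J(\eta_0)\le E$ converges in $\cM$.
\end{proposition}

The proof is in Appendix~\ref{app:tuning}.
The hypothesis says that critical points of $W_t$ degenerate only at transversal folds, which is the generic behavior of one-parameter families of smooth functions \cite{Cerf}.
In contrast, the parameter-Hessian condition fails for small $\lambda$ as soon as one $W_t$ is nonconvex.

For instance, take $d=2$, $m=1$, $\mu_0=\delta_{(0,0)}$, $v_0=(1,0)$, $v_1=(0,\cos(\theta-2\pi x_1))$ and $\ell=\frac12(1+x_2)^2$.
Then $W_t(\theta)=\frac{\epsilon_1}2\theta^2+\cos(\theta-2\pi t)$.
For every $\epsilon_1\in(0,1)$, this family has folds and satisfies the hypothesis.

\subsection{Failure of convergence below finite entropy and at degenerate saddles}

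\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1 (the models).}
Let $k=1$ for the first model and $k=3$ for the second.
The polynomial $\mathfrak p(u)\coloneqq(u^2-1)^k(u^2-4)$ is larger than $-9$.
Define
\[
 f(u)\coloneqq\frac{u\,\mathfrak p(u)}{\mathfrak p(u)+10},\qquad
 \phi_0(u)\coloneqq\int_0^u(f(s)-s)\dd s,\qquad
 \phi(u)\coloneqq\int_0^us\,\e^{-s^2}f(s)\dd s .
\]
The functions $\phi_0$ and $\phi$ are analytic, and they are bounded together with their first two derivatives.
The functions $f$ and $\phi$ are odd.
On $[0,1]$, $f(u)$ is comparable to $u(1-u)^k$ and $\phi(u)$ is comparable to $u^3$.

Take $\epsilon=1$, $d=4$, $m=3$, $\cY=\{0\}$ and $\mu_0=\delta_{(0,0)}$.
Write $\theta=(w,u)\in\R^2\times\R$ and $x'=(x_1,x_2)$.
With a small constant $\sigma\in(0,1)$ and $\psi(x')\coloneqq\sigma x_1\e^{-|x'|^2}$, set
\[
 v(x,\theta)\coloneqq(w,\phi_0(u),\phi(u)),\qquad
 \ell(x,0)\coloneqq\sup|\phi_0|+\sup|\phi|+\e^{(1-|x'|^2)/2}+x_3+\psi(x')x_4 .
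\]
Assumption~\ref{ass} holds with $p=1$.
Put $\bar w\coloneqq\int w\dd\eta$ and $\bar\phi\coloneqq\int\phi(u)\dd\eta$.
Then $X_1=(\bar w,\int\phi_0\dd\eta,\bar\phi)$ and $P_t=\nabla_x\ell(X_1,0)$, so that
\begin{equation}\label{eq:example}
 \nabla_wV_t^\eta=w-\bar w\,\e^{(1-|\bar w|^2)/2}+\bar\phi\,\nabla\psi(\bar w),\qquad
 \partial_uV_t^\eta=\bigl(1+\psi(\bar w)\,u\,\e^{-u^2}\bigr)f(u).
\end{equation}
The factor multiplying $f(u)$ lies in $[1/2,3/2]$.
Hence every potential has exactly five critical points, with $u\in\{0,\pm1,\pm2\}$.
For $k=1$ they are nondegenerate, with index $1$ at $u=\pm1$ and index $0$ otherwise.
Every connecting gradient line runs from $u=\pm1$ to a neighboring minimum, so the potentials are Morse--Smale.

\textbf{Step 2 (the angle of the mean).}
By \eqref{eq:example},
\[
 \frac{\mathrm d\bar w}{\mathrm d\tau}=\bigl(\e^{(1-|\bar w|^2)/2}-1\bigr)\bar w-\bar\phi\,\nabla\psi(\bar w).
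\]
Fix $\sigma$ so small that the annulus $1/2\le|\bar w|\le2$ is forward invariant.
Let $\bar w(0)=(0,1)$, and write $\bar w=\varrho(\cos\varphi,\sin\varphi)$.
Then $\dot\varphi=\sigma\varrho^{-1}\e^{-\varrho^2}\bar\phi\sin\varphi$.
Thus $\varphi$ stays in $(0,\pi)$, and $\Gamma\coloneqq\log\tan(\varphi/2)$ satisfies
\begin{equation}\label{eq:angle}
 \Gamma(\tau)=\int_0^\tau\sigma\varrho^{-1}\e^{-\varrho^2}\,\bar\phi\dd s .
\end{equation}
The weight multiplying $\bar\phi$ lies between two positive constants.

\textbf{Step 3 (initial data).}
In every layer, let $w$ be uniform on the unit square centered at $(0,1)$ and independent of $u$.
Choose $r_1\le1/8$ and $r_{j+1}\le r_j/4$.
Let the law of $u$ place a mass $m_j$ uniformly on $(-1)^j[1-2r_j,1-r_j]$ for each $j\ge1$, and the remaining mass uniformly on $[-1/2,1/2]$.
Put $T_0\coloneqq1$ and
\[
 T_j\coloneqq\log(1/r_j)\ \text{ if }k=1,\qquad T_j\coloneqq r_j^{-2}\ \text{ if }k=3,\qquad A_j\coloneqq m_jT_j .
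\]
We choose the parameters inductively so that
\begin{equation}\label{eq:lacunary}
 A_j\ge j\Bigl(1+\sum_{i<j}A_i\Bigr),\qquad m_j\le2^{-j}/T_{j-1}.
\end{equation}

For $k=3$, take $m_j=r_j$, with $r_j$ small enough.
Then $A_j=1/r_j$, both conditions hold, and $\rho_0\le1$.

For $k=1$, first define $A_j$ by equality in \eqref{eq:lacunary}.
Then take $r_j$ so small that $m_j=A_j/T_j$ satisfies the second condition and $A_j\Psi(\e^{T_j})/T_j\le2^{-j}$.
This is possible because $\Psi(s)=o(\log s)$.
The density on the $j$th piece is $m_j/r_j\le\e^{T_j}$, so $\int\rho_0\Psi(\rho_0)\le\Psi(1)+1$.

\textbf{Step 4 (oscillation).}
The coordinate $u$ of each neuron moves monotonically toward $0$, with speed between $|f(u)|/2$ and $3|f(u)|/2$.
For a neuron of the $j$th piece, separation of variables gives
\[
 (-1)^ju(\tau)\ge\frac12\ \text{ for }\tau\le c_0T_j,\qquad\int_0^\infty|\phi(u(\tau))|\dd\tau\le CT_j ,
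\]
with $c_0$ and $C$ independent of $j$.
For neurons starting in $[-1/2,1/2]$, the last integral is at most $C$.
We separate the contributions of the pieces to \eqref{eq:angle} and obtain
\[
 (-1)^j\Gamma(c_0T_j)\ge cA_j-C\Bigl(1+\sum_{i<j}A_i+T_j\sum_{i>j}m_i\Bigr).
\]
By \eqref{eq:lacunary}, the right-hand side tends to $+\infty$.
Hence $\varphi$ accumulates at both $0$ and $\pi$, while $\varrho\ge1/2$.
Thus $\bar w(\tau)$ has no limit, and neither does $\eta(\tau)$.
\end{proof}

\begin{remark}[Failure of the slope inequality]\label{rem:noLS}
In the first model, fix $w_0$ with $|w_0|=1$.
For $s\in[0,1]$, consider the depth-independent laws
\[
 \eta^s\coloneqq\delta_{w_0}\otimes\bigl((1-s)\delta_0+\tfrac s2\delta_1+\tfrac s2\delta_{-1}\bigr).
\]
By \eqref{eq:example}, they are all critical.
Moreover, $\eta^s\to\eta^0$ in $\cM$ as $s\to0$, while $J(\eta^s)-J(\eta^0)=s\int_0^1f>0$ for $s>0$.
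No inequality $|J-J(\eta^0)|^{1-\alpha}\le C|\partial J|$ can therefore hold near $\eta^0$.
Nevertheless, Theorem~\ref{thm:main} gives convergence in this model for all initial data of finite entropy.
\end{remark}

\subsection{Limitations}
Our theorems retain hypotheses on the layer potentials.
Theorem~\ref{thm:sharp}(2) shows that some such hypothesis is necessary, even for bounded densities.
In the first model, (N1) and (N2) hold at every critical point, so (N3) cannot be omitted from Theorem~\ref{thm:second}.
We do not know whether the index condition in Definition~\ref{def:MS} can be omitted when $m\ge2$.
We do not prove that the hypotheses hold for a generic network, and we do not claim that the limit is a global minimizer.

\appendix
\section{Technical proofs}\label{app}

\subsection{Branches of critical points}\label{app:branches}

\begin{proof}[Proof of Lemma~\ref{lem:branches}]
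All critical points lie in $\{|\theta|<R-1\}$, and their nondegeneracy is an open condition in $C^2(B)$.
By \eqref{eq:slow}, for large $\tau_0$ the set
\[
 \cF'\coloneqq\cF\cup\{U_{t,\tau}:t\in I,\ \tau\ge\tau_0\}
\]
is compact in $C^3(B)$ and consists of functions with nondegenerate critical points.
By compactness, there is $a>0$ such that the Hessians at these points have no eigenvalue in $(-2a,2a)$.
The third derivatives are uniformly bounded.
Hence, for small $\delta_0$, the following holds within distance $2\delta_0$ of any critical point $c$ of any $V\in\cF'$: the Hessian has no eigenvalue in $(-a,a)$, and
\begin{equation}\label{eq:isolated}
 |\nabla V(\theta)|\ge a|\theta-c| .
\end{equation}
In particular, distinct critical points are more than $2\delta_0$ apart.

By the implicit function theorem, the set $\{(t,\tau,\theta):\nabla U_{t,\tau}(\theta)=0\}$ is a finite covering of $I\times[\tau_0,\infty)$.
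This base is simply connected, so the covering is a disjoint union of graphs $c_1,\dots,c_n$.
This proves (1).
The number of critical points is locally constant on $\cF'$, so $n=1$ in case (a).
The only critical point is then the global minimum.

The map $(t,\tau)\mapsto U_{t,\tau}\in C^3(B)$ is uniformly continuous.
By \eqref{eq:isolated} and the continuity of $c_i$ along segments,
\[
 |c_i(t,\tau)-c_i(t',\tau')|\le C\|U_{t,\tau}-U_{t',\tau'}\|_{C^3(B)}
\]
whenever $|t-t'|+|\tau-\tau'|$ is below a fixed threshold.
Together with \eqref{eq:slow}, this proves (2).

If (3) failed, there would be $V_k\to V$ in $\cF'$ and $\theta_k\to\theta$ such that $\nabla V_k(\theta_k)\to0$ and $\theta_k$ is at distance at least $\delta$ from the critical points of $V_k$.
But $\theta$ would be a nondegenerate critical point of $V$, and hence a limit of critical points of $V_k$.
This is a contradiction.
\end{proof}

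\subsection{The index drop}\label{app:index}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Suppose that no $g'$ works.
By compactness, there are $V_k\to V$ in $\cF$ and gradient segments $\gamma_k\colon[0,s_k]\to B$ of $V_k$ with $\max|\nabla V_k(\gamma_k)|\ge g/2$, whose initial and final points converge to critical points $c$ and $c'$ of $V$ with $\ind c'\ge\ind c$.
Choose $r>0$ such that the closed $r$-balls about the critical points of $V$ are disjoint and $|\nabla V|<g/4$ on them.

For large $k$, the segment $\gamma_k$ leaves the ball about $c$.
Let $\sigma_k$ be the first time at which it reaches the boundary.
Along a subsequence, $\gamma_k(\sigma_k)$ converges to a noncritical point of $V$.
The gradient line through this point cannot reach a critical point in finite time, in either direction.
Hence $\sigma_k\to\infty$ and $s_k-\sigma_k\to\infty$.

The curves $\gamma_k(\sigma_k+\cdot)$ therefore converge locally uniformly to a nonconstant complete gradient line of $V$ in $B$.
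This line stays in the $r$-ball about $c$ for negative times.
It thus runs from $c$ to a critical point $c''$, and $\ind c''<\ind c$.
By a diagonal argument, there are $\sigma_k'\in(\sigma_k,s_k)$ with $\gamma_k(\sigma_k')\to c''$.

If $c''\ne c'$, the restriction of $\gamma_k$ to $[\sigma'_k,s_k]$ leaves the ball about $c''$, and we repeat the argument.
The index decreases at each repetition, so the process reaches $c'$ after finitely many steps.
Hence $\ind c'<\ind c$, a contradiction.
\end{proof}

\subsection{Fine-tuning}\label{app:tuning}

\begin{proof}[Proof of Proposition~\ref{prop:tuning}]
Let $\bar\eta$ be a critical point with $J(\bar\eta)\le E$.
In this proof, constants are independent of $\bar\eta$ and of $\lambda\le1$.
Since $\lambda\int|\theta|^2\dd\bar\eta\le2E/\epsilon_1$, Gronwall's inequality bounds $\bar z=z^{\bar\eta}$ uniformly.
Up to a constant in $\theta$, the function $\lambda^{-1}V_t^{\bar\eta}$ equals
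\[
 \hat W_t(\theta)\coloneqq\frac{\epsilon_1}2|\theta|^2+\int_S\bar P_t\cdot v_1(\bar X_t,\theta)\dd\mu_0 .
\]
The critical points of $\hat W_t$, which carry $\bar\eta_t$, therefore lie in a fixed ball.
By \eqref{eq:system}, both $\bar z-(X^0,P^0)$ and its $t$-derivative are $O(\lambda)$.
On the fixed ball, $\hat W_t-W_t$ and its $\theta$-derivatives up to order three are thus $O(\lambda)$, and their Lipschitz constants in $t$ are $O(\lambda)$ as well.

\textbf{Conditions (N1) and (N2).}
By hypothesis, the family $W$ has finitely many degenerate critical points $(t_0,\theta_0)$.
Away from them, the critical points of $\hat W$ are uniformly nondegenerate for small $\lambda$.
At $(t_0,\theta_0)$, the regular value condition means that the kernel of $\nabla^2W$ is a line $\R\xi$, with $|\xi|=1$, and that $\partial_t\partial_\xi W\ne0$ and $\partial_\xi^3W\ne0$.

On a small box about this point, write $\theta=\theta_0+u\xi+w$ with $w\perp\xi$.
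Solve the components of $\nabla\hat W_t=0$ orthogonal to $\xi$ for $w=w(t,u)$.
The critical points then correspond to the zeros of
\[
 f(t,u)\coloneqq\partial_\xi\hat W_t\bigl(\theta_0+u\xi+w(t,u)\bigr).
\]
The functions $f$ and $\partial_uf$ are uniformly Lipschitz.
Since $(\nabla^2W)\xi=0$ at $(t_0,\theta_0)$, the derivatives $\partial_u^2f$ and $\partial_tf$ are close to the nonzero numbers $\partial^3_\xi W$ and $\partial_t\partial_\xi W$, provided that the box and $\lambda$ are small.
Thus each layer has at most two critical points in the box, which proves (N1).

The derivative $\partial_uf$ is a Schur complement of $\nabla^2\hat W$.
Hence $|\partial_uf|\le C|\det\nabla^2\hat W|\le C\hat\sv$, where $\hat\sv=\sv/\lambda$ is the smallest singular value of $\nabla^2\hat W$.
Let $(t,u)$ and $(t',u')$ be two zeros of $f$ at which $|\partial_uf|\le r$.
The lower bound on $|\partial_u^2f|$ gives $|u-u'|\le C(r+|t-t'|)$.
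The lower bound on $|\partial_tf|$ then gives
\[
 c|t-t'|\le|f(t,u')|\le r|u-u'|+C|u-u'|^2\le C(r^2+|t-t'|^2).
\]
If the box is short enough in $t$, it follows that $|t-t'|\le Cr^2$.
Therefore $\bar\eta\{\hat\sv\le r\}\le Cr^2$, which proves (N2).

\textbf{Condition (N3).}
The factor $\lambda$ cancels in the definition of $h_\zeta$, so $|h_\zeta|\le C\|\zeta\|_\cZ/\hat\sv$.
Hence $\int|h_\zeta|\dd\bar\eta\le C\|\zeta\|_\cZ$.
Since $D_\theta F=O(\lambda)$, equation \eqref{eq:linearized} gives $\|\mathsf L\|\le C\lambda$, and this is less than $1$ for small $\lambda$.

The convergence statement now follows from Lemma~\ref{lem:limit} and Theorem~\ref{thm:second}.
\end{proof}

\end{document}
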